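# ON THE WORST-CASE ERROR OF THE VARIATIONAL BAYES LOWER BOUND FOR LINEAR REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## Summary

In the linear model with independent normal and inverse gamma priors, variational Bayes (VB) replaces an intractable marginal log-likelihood by a lower bound. We ask how far apart the two can be. We fix the hyperparameters, use one factor for the coefficients and one for the variance, maximise the lower bound globally, and take the supremum of the gap over all $n\times p$ designs and all responses. We show that this supremum is $\log\{\sqrt n/(n^{1/(2r+2)}-1)\}+O(1)$ uniformly in $p$, where $r=\min(n,p)$. To first order it is $\frac{p}{2p+2}\log n$ for fixed $p$ and $\frac32\log n$ for $p\ge n$. We also identify the constant term. It is given by a theta function when $p\to\infty$ and by a finite-dimensional extremal problem when $p$ is fixed. An explicit upper bound holds for every data set and sample size. Whenever the gap diverges, both VB marginals become singular with respect to the exact posterior marginals. The proofs rest on Zolotarev's theory of rational approximation.

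*Key words:* Blaschke product; evidence lower bound; Kullback–Leibler divergence; marginal likelihood; rational approximation.

## 1. Introduction

Variational Bayes (VB) produces an approximate posterior distribution together with a lower bound on the marginal log-likelihood. The amount by which the bound falls short is the Kullback–Leibler (KL) divergence between the approximation and the posterior. This gap governs the reliability of both outputs, but the algorithm does not report it.

You, Ormerod & Müller (2014) study VB for the linear model in which the coefficients and the noise variance are independent a priori. They choose this model as one of the simplest without a closed-form marginal likelihood. They establish consistency of the VB estimators and build an information criterion from the lower bound, keeping the dimension and the true parameters fixed as $n$ grows. In this article we ask how large the gap can be in their model when nothing is assumed about the data.

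Earlier work on the gap has a different character. Zhang & Yang (2024) prove that it converges to a constant in regular models with a fixed data distribution. Bhattacharya, Pati & Plummer (2020) show that the lower bound has the correct leading term for singular models in normal form. For linear regression, Daunizeau (2017) treats the flat-prior limit, where closed forms exist. Mukherjee & Sen (2022) and Harvey, Pleiss & Hughes (2026) examine the effect of restricting the dependence among the coefficients. It is also known that posteriors in Gaussian hierarchical models can be multimodal (Liu & Hodges 2003; Carriquiry & Kliemann 2007). We know of no earlier determination of the worst-case gap in the present model, even to first order with one covariate.

We find the worst-case gap up to $o(1)$, both when $p$ is fixed and when $p$ diverges at any rate. It is unbounded already for $p=1$, so convergence to a constant cannot be uniform in the data. Yet it never exceeds $\{\frac32+o(1)\}\log n$, however large $p$ is.

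The gap turns out to measure the flatness of the posterior of $\log\sigma^2$. That posterior is flat when a rational function built from the data nearly cancels a sum of logarithms. Our construction of such data adapts the theory of rational interpolation of Markov functions, which goes back to Gonchar; we follow Beckermann, Bisch & Luce (2022, section 2). Two features require further arguments. The function being approximated depends on the poles of the approximant, and the converse bound must hold on arbitrary compact sets, uniformly in the degree.

Section 2 reduces the problem to one dimension. Section 3 contains the main results, and Section 4 their consequences for inference. An example follows in Section 5 and we conclude in Section 6. Propositions are proved in the Appendix.

## 2. The variational gap for linear regression

Let $\mathbf X$ be any $n\times p$ matrix, $n,p\ge1$, and consider the model
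$$
\mathbf y\mid\boldsymbol\beta,\sigma^2\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I),\qquad \boldsymbol\beta\sim N(\mathbf 0,\sigma_\beta^2\mathbf I),\qquad \sigma^2\sim \mathrm{IG}(A,B),
\tag{1}
$$
with independent priors and fixed $\sigma_\beta^2,A,B>0$. Write $\log\underline p_q(\mathbf y)=\mathbb E_q\log\{p(\mathbf y,\boldsymbol\beta,\sigma^2)/q(\boldsymbol\beta,\sigma^2)\}$ for the lower bound. Define
$$
\Delta=\log p(\mathbf y)-\max_q\log\underline p_q(\mathbf y),\qquad \Delta^*_{n,p}=\sup_{\mathbf X,\mathbf y}\Delta ,
$$
where the maximum is over all product densities $q(\boldsymbol\beta)q(\sigma^2)$. Throughout,
$$
t=\log\sigma^2,\quad r=\min(n,p),\quad m=2r+2,\quad a=A+n/2,\quad b=a-r/2\ge A .
$$
Let $g(x)=a^a\exp(-ax-ae^{-x})/\Gamma(a)$, which is the density of the logarithm of an $\mathrm{IG}(a,a)$ variable. By Stirling's formula,
$$
g(0)\le\sqrt{a/(2\pi)},\qquad \log g(0)=\tfrac12\log\{n/(4\pi)\}+O(n^{-1}).
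\tag{2}
$$

The next result is a form of the link between VB and evidence maximisation noted by MacKay (1995).

**Result 1.** *The optimal densities are $q(\boldsymbol\beta)=p(\boldsymbol\beta\mid\mathbf y,\hat t)$ and $q(t)=g(t-\hat t)$, where $\hat t$ is any maximiser of $p(t\mid\mathbf y)$. Moreover $\Delta=\log g(0)-\log p(\hat t\mid\mathbf y)$.*

**Proof.** Each of $e^{-t}$, $|t|$ and $\|\boldsymbol\beta\|^2$ has a finite exponential moment under the posterior, and so has a finite mean under any $q$ with finite KL divergence. Define $\tau$ by $e^{-\tau}=\mathbb E_qe^{-t}$, and put $S=B+\frac12\|\mathbf y-\mathbf X\boldsymbol\beta\|^2$. The terms of $\log p(\mathbf y,\boldsymbol\beta,t)$ involving $t$ are $-at-Se^{-t}$. Hence
$$
\mathbb E_{q(t)}\log p(\mathbf y,\boldsymbol\beta,t)-\log p(\mathbf y,\boldsymbol\beta,\tau)=-a(\mathbb E_qt-\tau)=\mathbb E_q\log\frac{g(t-\tau)}{g(0)} .
$$
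It follows that
$$
\log\underline p_q(\mathbf y)=\log\frac{p(\mathbf y,\tau)}{g(0)}-\mathrm{KL}\{q(\boldsymbol\beta)\,\|\,p(\boldsymbol\beta\mid\mathbf y,\tau)\}-\mathrm{KL}\{q(t)\,\|\,g(t-\tau)\}.
$$
For each $\tau$ both divergences can be made zero. Maximising over $\tau$ gives the result. ∎

Let $0\le\lambda_1\le\dots\le\lambda_r$ be the $r$ largest eigenvalues of $\sigma_\beta^2\mathbf X\mathbf X^\top$, with orthonormal eigenvectors $\mathbf u_i$. Put $w_i=(\mathbf u_i^\top\mathbf y)^2/2$, $\lambda_0=0$ and $w_0=B+\|\mathbf y\|^2/2-\sum_{i\ge1}w_i$. Then $p(t\mid\mathbf y)\propto e^{-F(t)}$, where
$$
F(t)=bt+\frac12\sum_{i=1}^r\log(e^t+\lambda_i)+\sum_{i=0}^r\frac{w_i}{e^t+\lambda_i}.
\tag{3}
$$
Result 1 becomes
$$
\Delta=\log g(0)+\log I(F),\qquad I(F)=\int_{\mathbb R} e^{\min F-F(t)}\,dt .
\tag{4}
$$

Call a function of the form (3) *generic* if $0<\lambda_1<\dots<\lambda_r$ and all $w_i>0$. Since $F(t)\ge at+w_0e^{-t}$, the integral $I(F)$ is continuous in the parameters. It therefore suffices to consider generic $F$.

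Conversely, every generic $F$ arises from data, up to translation and an additive constant. Multiplying all $\lambda_i$ and $w_i$ by a common factor changes $F$ only in those ways, so we may take $w_0=B$. Now set $X_{ii}=\sqrt{\lambda_i}/\sigma_\beta$ and $y_i=\sqrt{2w_i}$ for $i\le r$, and set all other entries to zero. Thus finding $\Delta^*_{n,p}$ amounts to maximising $I(F)$ over generic $F$.

## 3. Main results

The answer involves the function
$$
L(h)=8\sum_{j=1,3,5,\dots}\frac1{j\sinh(jh)}=4\log\frac{\theta_3(e^{-h})}{\theta_4(e^{-h})},\qquad h>0,
$$
where $\theta_3(\rho)=\sum_{j\in\mathbb Z}\rho^{j^2}$ and $\theta_4(\rho)=\theta_3(-\rho)$. The second equality follows from Jacobi's product formulae. The function $L$ decreases continuously from $\infty$ to $0$. We write $\ell=\log n$ and $M=\min(m,\ell)$.

**Proposition 1.** *For $h>0$ and $n\ge2$ the following hold.*

(a) *$8/\sinh h\le L(h)\le\pi^2/\sinh h$ and $\tanh\{L(h)/8\}\ge e^{-h}$.*

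(b) *If $|x|\le\ell/2$ then $|\log L\{(\ell+x)/m\}-\log L(\ell/m)|\le9|x|/M$.*

(c) *There are points $0=\tau_0<\zeta_1<\tau_1<\dots<\zeta_m<\tau_m=L(h)$ such that $Z(t)=\prod_{j=1}^m\tanh\{(t-\zeta_j)/4\}$ satisfies $|Z|\le\tanh\{L(mh)/8\}$ on $[0,L(h)]$, with equality at each $\tau_j$.*

Part (c) is Zolotarev's classical construction in logarithmic coordinates.

### 3.1. A bound for every data set

Write $|E|$ for Lebesgue measure, $\operatorname{osc}_EF=\max_EF-\min_EF$, and $E_u=\{t:F(t)\le\min F+u\}$. The sets $E_u$ are compact, and
$$
I(F)=\int_0^\infty e^{-u}|E_u|\,du .
\tag{5}
$$

**Proposition 2.** *Let $F$ be generic, let $E\subset\mathbb R$ be compact with $|E|=L(h)$, and let $1\le k\le r$.*

(a) *$\operatorname{osc}_EF\ge bL(mh)$.*

(b) *If $\min E\ge\log\lambda_k+2\log(1+k/A)$ then $\operatorname{osc}_EF\ge ke^{-mh}$.*

(c) *For $u>0$,*
$$
|E_u\cap(-\infty,\log\lambda_k-1]|\le(k+2)\Big\{2+\frac{2u}A+5\log\frac{4(k+1)(a+u)}A\Big\}.
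$$

Part (a) is the key inequality. Parts (b) and (c) are used only when $p>n/2$.

**Theorem 1.** *In model (1), for all $n$, $p$, $\mathbf X$ and $\mathbf y$,*
$$
0\le\Delta\le\log\frac{8\sqrt a}{(1+8b)^{1/m}-1}.
$$

**Proof.** If $|E_u|=L(h)$, Propositions 2(a) and 1(a) give $u\ge8b/\sinh(mh)\ge8b/(e^{mh}-1)$. Therefore, with $\eta=\log(1+8b/u)$,
$$
|E_u|\le L(\eta/m)\le\frac{2\pi^2}{e^{\eta/m}-1}.
\tag{6}
$$
The derivative of the last expression with respect to $u$ is a positive multiple of $\sinh^2(\eta/2)/\sinh^2\{\eta/(2m)\}$. This increases with $\eta$, so the expression is concave in $u$. Jensen's inequality in (5) gives $I(F)\le2\pi^2/\{(1+8b)^{1/m}-1\}$. Now use (2), (4) and $2\pi^2/\sqrt{2\pi}<8$. ∎

From (6) we also have $|E_u|\le\pi^2m/\eta\le\pi^2m\{1+u/(8A)\}$. Hence, for $v\ge1$,
$$
\int_{\mathbb R\setminus E_v}e^{\min F-F}\,dt\le\int_v^\infty e^{-u}|E_u|\,du=O(mve^{-v}).
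\tag{7}
$$

### 3.2. The worst case in all dimensions

Using principal logarithms, $F$ extends analytically to the strip $|\operatorname{Im}t|<\pi$. Let $\zeta_1,\dots,\zeta_m$ be distinct points of the strip that form a set closed under conjugation. Put
$$
Q(\lambda)=\prod_{i=1}^r(\lambda-\lambda_i),\quad \omega(\lambda)=\prod_{j=1}^m(\lambda+e^{\zeta_j}),\quad N(\lambda)=b+\tfrac12\#\{i\ge1:\lambda_i\le\lambda\}.
$$
Note that $b\le N\le a$. For real $t$, $s=e^t$, and real polynomials $P$ of degree at most $r$ with $P(-s)\ne0$, let
$$
R_t(P)=\frac1{P(-s)^2}\int_0^\infty\frac{\lambda P(\lambda)^2N(\lambda)}{(\lambda+s)\,\omega(\lambda)}\,d\lambda .
$$
All minima over $P$ below refer to this class of polynomials.

**Proposition 3.**

(a) *If $F$ takes the same real value $c$ at every $\zeta_j$, then $F(t)-c=s^{-1}\omega(-s)R_t(Q)$ for all real $t$.*

(b) *For any distinct real $\zeta_1,\dots,\zeta_m$ there is a generic $F$ that takes a common value at these points and satisfies $R_t(Q)=\min_PR_t(P)$ for all real $t$.*

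(c) *If $mh\ge3$, there are a generic $F$ and a constant $c$ such that $|F-c|\le Cae^{-mh}\log m$ on $[0,L(h)]$ and $F\ge c$ elsewhere on $\mathbb R$. Here $C$ is an absolute constant.*

**Theorem 2.** *As $n\to\infty$, uniformly in $p\ge1$,*
$$
\Delta^*_{n,p}=\frac12\log\frac n{4\pi}+\log L\Big(\frac{\log n}{2r+2}\Big)+O\Big(\frac{\log M}M\Big),
$$
*where $r=\min(n,p)$, $M=\min(2r+2,\log n)$, and the implied constant depends only on $A$.*

**Proof.** Write $L_0=L(\ell/m)$. By (2) and (4) we must show that $\log\sup_FI(F)=\log L_0+O(M^{-1}\log M)$.

For the lower bound, apply Proposition 3(c) with $mh=\ell+2\log M$. Since $m\le2n+2$, we have $\log m=O(M)$. Thus $F-\min F=O(1/M)$ on $[0,L(h)]$. Proposition 1(b) then gives
$$
I(F)\ge e^{-O(1/M)}L(h)\ge e^{-O(1/M)}M^{-18/M}L_0 .
$$

For the upper bound, suppose first that $r\le n/2$, so that $8b\ge n$. By (6) and Proposition 1(b),
$$
|E_u|\le\max(1,u)^{9/M}L_0\qquad(0<u\le\sqrt n).
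$$
By (7), the remaining values of $u$ contribute $O(n^2e^{-\sqrt n})$ to (5). Since $L_0\ge16n^{-1/4}$, we obtain $I(F)\le\{1+O(1/M)\}L_0$.

Now suppose that $r>n/2$. Then $M=\ell$ and $L_0\ge n/\ell$, and (7) gives $I(F)\le|E_\ell|+O(\ell)$. Take $k=\lceil n/\ell^3\rceil$ and cut $E_\ell$ at the points $\log\lambda_k-1$ and $\log\lambda_k+2\log(1+k/A)$.

The left piece has measure $O(k\ell)=O(L_0/\ell)$ by Proposition 2(c). The middle piece has measure $O(\ell)$. If the right piece has measure $L(h)$, Proposition 2(b) gives $mh\ge\log(k/\ell)\ge\ell-4\log\ell$. By Proposition 1(b) its measure is then at most $\ell^{36/\ell}L_0$. Adding these bounds completes the proof. ∎

By Proposition 1(a), Theorem 2 implies that
$$
\Delta^*_{n,p}=\log\frac{\sqrt n}{n^{1/(2r+2)}-1}+O(1)
$$
uniformly in $p$. The error in Theorem 2 tends to zero whenever $p\to\infty$. Since $L(h)\sim16e^{-h}$ as $h\to\infty$ and $L(h)\sim\pi^2/h$ as $h\to0$, we find
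$$
\Delta^*_{n,p}=\begin{cases}\dfrac p{2p+2}\log n+\log\dfrac8{\sqrt\pi}+o(1),& p\to\infty,\ p/\log n\to0,\\[2ex] \log\dfrac{\pi^{3/2}\,r\sqrt n}{\log n}+o(1),& p/\log n\to\infty .\end{cases}
$$
The theta function describes the transition between these regimes, which occurs when $p$ is of order $\log n$.

### 3.3. A fixed number of covariates

It remains to find the constant term for fixed $p$. Define
$$
\gamma_p=\frac{\{p!\,(p+1)!\}^2}{(2p+1)!\,(2p+2)!},\qquad J_p=\sup_{x_0,\dots,x_p\in\mathbb R}\int_{\mathbb R}\exp\Big\{-\prod_{j=0}^p(x-x_j)^2\Big\}dx .
$$
The supremum is finite because the product is at least $\min_j|x-x_j|^{2p+2}$.

**Proposition 4.** *Let $p\le n$.*

(a) *For $s>0$, $\min_PP(-s)^{-2}\int_0^\infty\lambda P(\lambda)^2(\lambda+s)^{-m-1}d\lambda=\gamma_ps^{1-m}$.*

(b) *Let $F$ be generic. For all but finitely many $c<\min F$ there are real $x_0,\dots,x_p$ such that*
$$
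F(t)-c\ge b\gamma_p\prod_{j=0}^p\big(1-e^{-|t-x_j|}\big)^2\qquad(t\in\mathbb R).
$$

**Theorem 3.** *For fixed $p\ge1$, as $n\to\infty$,*
$$
\Delta^*_{n,p}=\frac p{2p+2}\log n+\log\frac{J_p\,(2/\gamma_p)^{1/(2p+2)}}{\sqrt{4\pi}}+o(1).
$$

**Proof.** Let $\varepsilon=(a\gamma_p)^{-1/m}$. By (2) and (4) we must show that $\sup_FI(F)/\varepsilon\to J_p$.

For the lower bound, fix distinct reals $\xi_1,\dots,\xi_m$ and let $\Pi(x)=\prod_j(x-\xi_j)$. Apply Proposition 3(b) with $\zeta_j=\varepsilon\xi_j$. For $t=\varepsilon x$ with $x$ bounded, both $N(\lambda)/a$ and $\omega(\lambda)/(\lambda+s)^m$ tend to one uniformly in $\lambda\ge0$. Propositions 3(a) and 4(a) therefore give $F(\varepsilon x)-c\to\Pi(x)$ locally uniformly.

Outside the interval spanned by the $\zeta_j$ we have $F\ge c$, so $\min F-c\to\min\Pi$. By Fatou's lemma, $\liminf I(F)/\varepsilon\ge\int e^{\min\Pi-\Pi}$. Let the $\xi_j$ converge in pairs to arbitrary $x_0,\dots,x_p$. A second use of Fatou's lemma gives the lower bound $J_p$.

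For the upper bound, fix $\delta>0$ and apply Proposition 4(b) with $c>\min F-1/n$. By (7) it suffices to bound the integral of $e^{c-F}$ over $E_{\sqrt n}$. Put $d(t)=\min_j|t-x_j|$. Proposition 4(b) shows that $d(t)\le\delta$ on this set for large $n$, uniformly in $F$.

If $\max x_j-\min x_j\le2\delta$, then on $E_{\sqrt n}$ we have $|t-x_j|\le3\delta$ for all $j$. Hence $1-e^{-|t-x_j|}\ge e^{-3\delta}|t-x_j|$, and the integral is at most
$$
e^{3\delta}(b\gamma_p)^{-1/m}J_p=\{e^{3\delta}+o(1)\}\varepsilon J_p .
$$
Otherwise each $t$ is farther than $\delta$ from some $x_j$. Then $F(t)-c\ge C'n\,d(t)^{2p}$ on $E_{\sqrt n}$, where $C'>0$ depends only on $p$ and $\delta$. In this case the integral is $O(n^{-1/(2p)})=o(\varepsilon)$. Letting $\delta\to0$ finishes the proof. ∎

## 4. Consequences for inference

Theorem 1 can certify a model comparison. If the lower bound for one model exceeds the maximised lower bound for a second by more than the bound of Theorem 1 for the second, then the first has the larger marginal likelihood. After an affine change of $\boldsymbol\beta$, the same bound applies to any Gaussian coefficient prior independent of $\sigma^2$. Taking $p=n$ covers Gaussian process regression with a fixed kernel.

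The next result describes what a large gap means and when it occurs. Here $\psi'$ is the trigamma function.

**Result 2.**

(a) *Along any sequence of data sets with $\Delta\to\infty$, the total variation distance between the optimal VB marginal and the exact posterior marginal tends to one, both for $\sigma^2$ and for $\boldsymbol\beta$.*

(b) *If $\mathbf y\sim N(\mathbf X\boldsymbol\beta_0,\sigma_0^2\mathbf I)$, the supremum of $\mathbb E\Delta$ over $\mathbf X$, $\boldsymbol\beta_0$ and $\sigma_0^2>0$ equals $\Delta^*_{n,p}$.*

(c) *If the parameters are drawn from the prior in (1), then $\mathbb Ee^{2\Delta}\le(6/\pi)\,a\,\psi'(b)$ for every $\mathbf X$.*

**Proof.** (a) Theorem 1 forces $n\to\infty$. Under $q$, the variable $\sqrt a(t-\hat t)$ is asymptotically standard normal. By Result 1 and (2), its exact posterior density is at most $e^{-\Delta}$. Its modulus therefore diverges in posterior probability, which proves the claim for $\sigma^2$.

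For $\boldsymbol\beta$, consider $D=\sqrt a\{\log(S/a)-\hat t\}$. The equation $F'(\hat t)=0$ says that $\mathbb E_qS=ae^{\hat t}$. Also $\operatorname{Cov}_q(\mathbf X\boldsymbol\beta)\preceq e^{\hat t}\mathbf I$, so the Gaussian Poincaré inequality gives $\operatorname{Var}_qS\le2ae^{2\hat t}$. Thus $D$ is tight under $q$. Under the posterior, $t-\log(S/a)$ has density $g$. Hence $D-\sqrt a(t-\hat t)$ is tight, and $|D|$ diverges in posterior probability.

(b) The data constructed at the end of Section 2 have the form $\mathbf y=\mathbf X\boldsymbol\beta_0$. As $\Delta$ is bounded and continuous in $\mathbf y$, it suffices to let $\sigma_0^2\to0$.

(c) A density bounded by $K$ has variance at least $1/(12K^2)$. Result 1 therefore gives $e^{2\Delta}\le12g(0)^2\operatorname{Var}(t\mid\mathbf y)$. Since $\sigma^2\mid w_0\sim\mathrm{IG}(b,w_0)$, we have $\mathbb E\operatorname{Var}(t\mid\mathbf y)\le\mathbb E\operatorname{Var}(t\mid w_0)=\psi'(b)$. Now apply (2). ∎

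Part (b) shows that the worst case does not require a misspecified likelihood. When $p/n$ is bounded away from one from below, the bound in (c) is bounded. A diverging gap then requires data that are improbable under the prior.

## 5. Numerical example

You, Ormerod & Müller (2014) simulate with $p=5$, $A=0.01$ and $n=10$, $100$ and $1000$. For these settings the bound in Theorem 1 is approximately $4.1$, $4.5$ and $5.2$, whatever the data.

The worst-case rate for $p=1$ already occurs in the normal location model $\mathbf X=\mathbf 1$. Let $\alpha>2$ solve $2a(\alpha+1)^2(\alpha-2)=\alpha^3$ and put $v=n\sigma_\beta^2/\alpha$. For large $n$ we can choose data with
$$
B+\frac12\sum_i(y_i-\bar y)^2=\frac{av}{\alpha^2},\qquad\frac{n\bar y^2}2=\frac{av(\alpha+1)^3}{\alpha^2}.
$$
Comparing partial fractions shows that, with $x=e^t/v$,
$$
F'(t)=\frac{a(x-1)^3}{x(x+\alpha)^2}.
$$
As $n\to\infty$ we have $\alpha\to2$, and $F-\min F$ behaves like $a(t-\log v)^4/36$ near its minimum. Laplace's method gives
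$$
\Delta=\frac14\log n+\log\frac{72^{1/4}\,\Gamma(5/4)}{\sqrt\pi}+o(1),
$$
where the constant is about $0.40$. The posterior of $t$ is unimodal here, so multimodality is not needed for the failure described in Result 2(a).

## 6. Conclusions

For model (1) with fixed hyperparameters, the largest gap left by the optimal two-factor VB approximation is logarithmic in $n$ in every dimension. Its leading coefficient is $1/4$ for one covariate, $1/2$ when $p$ is of order $\log n$, and $3/2$ when $p$ is of order $n$ or larger. The lower bound is thus uniformly accurate to $O(\log n)$, including on data for which the approximate posterior is nearly singular with respect to the exact one. These statements concern the global optimum, which coordinate ascent need not find. We have not evaluated $J_p$ in closed form.

## Appendix: Proofs

**Proof of Proposition 1.** (a) The first term of the series gives the lower bound on $L$. The upper bound follows from $\sinh(jh)\ge j\sinh h$ and $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$. Also $L(h)/8\ge\sum_{j\text{ odd}}e^{-jh}/j=\operatorname{artanh}e^{-h}$.

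(b) Since $\cosh x/\sinh^2x\le1/\{2\sinh^2(x/2)\}$, termwise differentiation gives $-L'(h)\le\pi^2/\{2\sinh^2(h/2)\}$. By (a),
$$
-L'(h)/L(h)\le(\pi^2/8)\coth(h/2)\le3+3/h .
$$
Integration bounds the stated difference by $3|x|/m+6|x|/\ell$.

(c) For $0<\rho<1$ let $\theta_2(\rho)=\sum_{j\in\mathbb Z}\rho^{(j+1/2)^2}$ and $\kappa(\rho)=\theta_2(\rho)/\theta_3(\rho)$. We use the following classical fact; see Ng & Tsang (2015). There is a Blaschke product $\prod_{j=1}^m(z-z_j)/(1-z_jz)$, with real $z_j$, whose modulus on $[-\kappa(\rho),\kappa(\rho)]$ is at most $\kappa(\rho^m)$. It attains this modulus with alternating signs at $m+1$ points, which include both endpoints.

The identities $\theta_3(\rho^4)+\theta_2(\rho^4)=\theta_3(\rho)$ and $\theta_3(\rho^4)-\theta_2(\rho^4)=\theta_4(\rho)$ give $\kappa(e^{-4h})=\tanh\{L(h)/8\}$. Take $\rho=e^{-4h}$ and substitute $z=\tanh[\{t-L(h)/2\}/4]$. Each factor then takes the form $\tanh\{(t-\zeta_j)/4\}$. ∎

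**Two identities.** Let $\phi(\lambda)=\sum_jc_j/(\lambda+e^{t_j})$ be a finite sum with $|\operatorname{Im}t_j|<\pi$ and $\sum_jc_j=0$. For $\mu\ge0$ we have $\int_\mu^\infty\phi=-\sum_jc_j\log(\mu+e^{t_j})$. Hence (3) gives
$$
\sum_jc_jF(t_j)=\sum_{i=0}^rw_i\phi(\lambda_i)-\int_0^\infty\phi N\,d\lambda .
\tag{8}
$$
For distinct $t_0,\dots,t_m$ we may take
$$
\phi(\lambda)=\frac{\lambda Q(\lambda)^2}{\prod_{j=0}^m(\lambda+e^{t_j})},\qquad c_j=-\frac{e^{t_j}Q(-e^{t_j})^2}{\prod_{i\ne j}(e^{t_i}-e^{t_j})}.
\tag{9}
$$
This function is $O(\lambda^{-2})$ at infinity, so $\sum_jc_j=0$. It vanishes at $\lambda_0,\dots,\lambda_r$, and therefore
$$
\sum_{j=0}^mc_jF(t_j)=-\int_0^\infty\phi N\,d\lambda .
\tag{10}
$$

**Proof of Proposition 2.** We begin with a comparison principle. Let $f$ be bounded and analytic on the closed strip $|\operatorname{Im}t|\le\pi$ and real on $\mathbb R$. Suppose that $\operatorname{Im}f(\log\lambda+i\pi)\le\pi N(\lambda)$ for all $\lambda>0$. If $t_0<\dots<t_m$ lie in $E$ and $(-1)^jf(t_j)\ge v$ for all $j$, we claim that
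$$
\operatorname{osc}_EF\ge2v .
\tag{11}
$$

Take $\phi$ from (9). Then $\phi\ge0$ on $[0,\infty)$ and $c_j=-(-1)^j|c_j|$. The function $f(t)e^t\phi(-e^t)$ decays exponentially at both ends of the strip. Its only possible poles there are the $t_j$, with residues $-c_jf(t_j)$. The residue theorem and (10) give
$$
v\sum_j|c_j|\le-\sum_jc_jf(t_j)=\frac1\pi\int_0^\infty\phi(\lambda)\operatorname{Im}f(\log\lambda+i\pi)\,d\lambda\le\int_0^\infty\phi N\,d\lambda=-\sum_jc_jF(t_j).
$$
Because $\sum_jc_j=0$, the last expression is at most $\frac12\operatorname{osc}_EF\sum_j|c_j|$. This proves (11).

Next we transfer $Z$ from Proposition 1(c) to $E$. The rearrangement is the one familiar from proofs of the Remez inequality. For $0\le x\le L(h)$ let
$$
T(x)=\min\{t\in E:|E\cap(-\infty,t]|\ge x\}.
$$
Then $|E\cap(-\infty,T(x)]|=x$, so $T(x')-T(x)\ge x'-x$ whenever $x'\ge x$. Put $t_j=T(\tau_j)$ and $Z_E(t)=\prod_j\tanh[\{t-T(\zeta_j)\}/4]$. On the closed strip $|Z_E|\le1$. Since $T$ preserves order and does not decrease distances, and $m$ is even,
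$$
(-1)^jZ_E(t_j)\ge|Z(\tau_j)|=\tanh\{L(mh)/8\}.
$$

(a) For $0<\vartheta<1$, the function $f=4b\operatorname{artanh}(\vartheta Z_E)$ has $|\operatorname{Im}f|\le\pi b\le\pi N$. Apply (11) and let $\vartheta\to1$.

(b) Put $x=\log\lambda_k+2\log(1+k/A)$ and $f(t)=kZ_E(t)/\{1+e^{(x-t)/2}\}$. On the closed strip $e^{(x-t)/2}$ has nonnegative real part. The denominator therefore has modulus at least $\max\{1,e^{(x-\operatorname{Re}t)/2}\}$.

At $t=\log\lambda+i\pi$ it follows that $|f|\le k\le2N(\lambda)$ when $\lambda\ge\lambda_k$, and $|f|\le A\le N(\lambda)$ otherwise. On $E$ the denominator lies in $[1,2]$. By Proposition 1(a), (11) applies with $v=ke^{-mh}/2$.

(c) Write $F'=V-W$, where $A\le V\le a$ and $W=\sum_{i=0}^rW_i$ with $W_i(t)=w_ie^t/(e^t+\lambda_i)^2$. We have $(\log W_i)'=(\lambda_i-e^t)/(\lambda_i+e^t)$, so $|W'|\le W$. For $t\in E_u$ this implies
$$
-u\le F(t+1)-F(t)\le a-W(t)/2 .
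$$
Thus $W\le K=2(a+u)$ on $E_u$.

On $(-\infty,\log\lambda_k-1]$ regard $W$ as the sum of the $k+1$ functions $W_0,\dots,W_{k-1}$ and $\sum_{i\ge k}W_i$. Each is monotone or unimodal. Outside an interval of length two, each has logarithmic derivative of modulus at least $\tanh(1/2)>2/5$. Let $\delta=A/(2k+2)$. Each function is at least $\delta$ on an interval, possibly empty, and this interval meets $E_u$ in measure at most $2+5\log(K/\delta)$.

Removing these intervals leaves at most $k+2$ intervals on which $F'\ge A/2$. Each of them meets $E_u$ in measure at most $2u/A$. Summing gives the bound. ∎

**Proof of Proposition 3.** (a) If $t$ is one of the $\zeta_j$, both sides vanish. Otherwise use (10) with $t_0=t$ and $t_j=\zeta_j$ for $j\ge1$. Its left side is $c_0\{F(t)-c\}$, where $c_0=-sQ(-s)^2/\omega(-s)$.

(b) Each vector with $0\le\lambda_1\le\dots\le\lambda_r\le\infty$ defines a function $N$ with values in $[b,a]$. The weight $\lambda N(\lambda)/\omega(\lambda)$ on $(0,\infty)$ is positive and has finite moments up to order $2r-1$. It therefore has a unique monic polynomial of degree $r$ orthogonal to all lower degrees, and this polynomial has $r$ simple zeros in $(0,\infty)$.

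By dominated convergence the moments, and hence the ordered zeros, depend continuously on the vector. The set of such vectors is homeomorphic to a closed simplex. Brouwer's theorem gives $0<\lambda_1<\dots<\lambda_r<\infty$ for which the orthogonal polynomial is $Q$ itself.

Divide any polynomial $H$ of degree at most $2r$ by $\lambda Q(\lambda)$. Orthogonality removes the contribution of the quotient, and the remainder is determined by $H(\lambda_0),\dots,H(\lambda_r)$. We obtain the Gauss–Radau formula
$$
\int_0^\infty\frac{H}{\omega}N\,d\lambda=\sum_{i=0}^rw_i\frac{H(\lambda_i)}{\omega(\lambda_i)},
$$
with weights $w_i$ that do not depend on $H$. Taking $H$ to be the square of a Lagrange basis polynomial shows that $w_i>0$.

Define $F$ by these nodes and weights. The function $(\lambda+e^{\zeta_j})^{-1}-(\lambda+e^{\zeta_1})^{-1}$ has the form $H/\omega$, so (8) gives $F(\zeta_j)=F(\zeta_1)$.

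Finally, write $P/P(-s)=Q/Q(-s)+(\lambda+s)U$ with $\deg U<r$. On expanding the square in $R_t(P)$, the cross term vanishes by orthogonality. Hence $R_t(P)\ge R_t(Q)$.

(c) Apply (b) to the zeros $\zeta_j$ of Proposition 1(c). Outside $[0,L(h)]$ we have $\omega(-s)>0$, so $F\ge c$ by (a). On $[0,L(h)]$, Proposition 1 gives $|Z|\le\varepsilon$, where $\varepsilon=3e^{-mh}<1/4$.

Every point of $[0,L(h)]$ lies within $d=2\log(4m)$ of some $\zeta_j$. Otherwise $|Z|\ge(1-2e^{-d/2})^m\ge1/2$ at that point. Consecutive zeros are therefore at most $2d$ apart.

Fix $t\in[0,L(h)]$ and let $\zeta$ be the second nearest zero, so that $0<|t-\zeta|\le3d$. Put $z=|Z(t)|/\tanh(|t-\zeta|/4)$. This product still contains the factor of the nearest zero, so $z\le\tanh(|t-\zeta|/4)$. Consequently $z^2\le|Z(t)|$ and $z\le1/2$.

We use a test polynomial of Bernstein–Szegő type, as in Beckermann, Bisch & Luce (2022), but omit the zero $\zeta$. Let $G(x)=\prod_{\zeta_j\ne\zeta}(x+e^{\zeta_j/2})$ and define $P$, of degree $r$, by
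$$
2xP(-x^2)=G(x)-G(-x).
$$
Setting $x=i\sqrt\lambda$ gives $\lambda P(\lambda)^2\le\omega(\lambda)/(\lambda+e^\zeta)$. Since $|G(-\sqrt s)|=zG(\sqrt s)$, setting $x=\sqrt s$ gives
$$
sP(-s)^2\ge G(\sqrt s)^2/16,\qquad|\omega(-s)|=|s-e^\zeta|\,z\,G(\sqrt s)^2 .
$$
By (a) and (b),
$$
|F(t)-c|\le16az\int_0^\infty\frac{|s-e^\zeta|\,d\lambda}{(\lambda+s)(\lambda+e^\zeta)}=16az|t-\zeta|\le16a\varepsilon(4+3d).
$$
The last step uses $x\coth(x/4)\le4+x$. ∎

**Proof of Proposition 4.** (a) Substitute $x=s/(\lambda+s)$ and put $H(x)=x^pP(s/x-s)/P(-s)$. Then $H$ ranges over the monic polynomials of degree $p$, and the expression becomes $s^{1-m}\int_0^1(1-x)H(x)^2dx$. The minimum of this integral is the squared norm of the monic Jacobi polynomial for the weight $1-x$ on $[0,1]$, which is $\gamma_p$.

(b) Regard $F-c$ as a function of $s=e^t$ on $\mathbb C\setminus(-\infty,0]$. We count its zeros using a keyhole contour indented at $-\lambda_r,\dots,-\lambda_1,0$.

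On the large circle its argument tends uniformly to zero, since $F\sim a\log s$. On the upper edge of the cut its imaginary part is $\pi N(|s|)>0$. Near $-\lambda_i$ it is asymptotic to $w_i/(s+\lambda_i)$. As the upper edge is traversed from left to right, the argument thus gains $\pi$, in the limit, on the segment leading to each pole. It gains a further $\pi$ on the semicircle above that pole. The upper half of the contour contributes $2\pi(p+1)$, and by symmetry so does the lower half. Hence there are exactly $m$ zeros.

None of these zeros is real, because $c<\min F$. Since $dF/ds$ is rational, they are simple for all but finitely many $c$. Write them as $e^{\zeta_j}$, and let $x_0,\dots,x_p$ be the real parts of the conjugate pairs of $\zeta_j$. For $s>0$ and $\lambda\ge0$,
$$
\omega(-s)\ge\prod_{j=0}^p(s-e^{x_j})^2,\qquad\omega(\lambda)\le\Big(\frac{\lambda+s}s\Big)^m\prod_{j=0}^p\max(s,e^{x_j})^2 .
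$$
Insert these bounds and $N\ge b$ into Proposition 3(a), and apply part (a). The claim follows because $|s-e^{x_j}|/\max(s,e^{x_j})=1-e^{-|t-x_j|}$. ∎

## References

Beckermann, B., Bisch, J. & Luce, R. (2022). On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. *Numer. Algorithms* **91**, 109–144.

Bhattacharya, A., Pati, D. & Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

Carriquiry, A.L. & Kliemann, W. (2007). The modes of posterior distributions for mixed linear models. *Proyecciones* **26**, 281–308.

Daunizeau, J. (2017). The variational Laplace approach to approximate Bayesian inference. arXiv:1703.02089.

Harvey, E., Pleiss, G. & Hughes, M.C. (2026). Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.

Liu, J. & Hodges, J.S. (2003). Posterior bimodality in the balanced one-way random-effects model. *J. R. Stat. Soc. Ser. B Stat. Methodol.* **65**, 247–255.

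MacKay, D.J.C. (1995). Ensemble learning and evidence maximization. Technical report, Cavendish Laboratory, University of Cambridge.

Mukherjee, S. & Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* **23**(304), 1–56.

Ng, T.W. & Tsang, C.Y. (2015). Chebyshev–Blaschke products: solutions to certain approximation problems and differential equations. *J. Comput. Appl. Math.* **277**, 106–114.

You, C., Ormerod, J.T. & Müller, S. (2014). On variational Bayes estimation and variational information criteria for linear regression models. *Aust. N. Z. J. Stat.* **56**, 73–87.

Zhang, Y. & Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Stat. Soc. Ser. B Stat. Methodol.* **86**, 742–770.
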